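# The Precedence Constrained Generalized Traveling Salesman Polytope: Dimension and Predecessor and Successor Facets for Arbitrary Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precedence Constrained Generalized Traveling Salesman Problem (PCGTSP) asks for a cheapest tour that takes one node from each cluster and respects a partial order on the clusters. Earlier polyhedral results for this problem assume a singleton cluster that is free of precedence constraints, and they give only sufficient conditions for Balas' π- and σ-inequalities to induce facets. We consider all instances with at least three clusters, with an arbitrary order and arbitrary cluster sizes. We find the dimension of the PCGTS polytope and an exact formula for the dimension of the face induced by any π- or σ-inequality. From the latter we derive necessary and sufficient facet conditions that can be checked in polynomial time. They apply, in particular, to the Precedence Constrained Asymmetric TSP.

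## 1 Introduction

In the Generalized Traveling Salesman Problem (GTSP), the nodes of a digraph are grouped into clusters, and a tour has to pass through one node of each. The PCGTSP also prescribes that certain clusters come before others. When all clusters are singletons, it becomes the Precedence Constrained Asymmetric TSP (PCATSP), whose path version is the Sequential Ordering Problem (SOP).

Three groups of polyhedral results are closest to this paper.

The first concerns singleton clusters. Balas et al. (1995) introduced the π- and σ-inequalities, studied the dimension of the PCATS polytope, and gave sufficient facet conditions. Ascheuer (1995) studied the SOP polytope. As we recall it, he proved a dimension formula involving the number of fixed nodes for a class of "regular" orders and conjectured it in general. We have not rechecked his exact statement, and we claim no priority for the formula in the singleton case. Our proof of it (Lemma 3) makes no assumption on the order.

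The second concerns clusters without precedence constraints. Fischetti et al. (1995) bound the dimension of a face from below by adding nodes one at a time and analyzing a compatibility graph. Feremans et al. (2011) relate generalized network design polyhedra to the Boolean quadric and quadratic semi-assignment polytopes.

The third is the work of Khachai et al. (2022) on the PCGTSP itself. Assuming a singleton free cluster, they obtain the dimension $|E|-n-m+1$ for $n$ nodes, $m$ clusters and arc set $E$ (their Theorem 1). Their Theorems 5 and 6 state that the π- and σ-inequalities of a set $S$ induce facets if $S$ avoids that cluster, contains all its own predecessors and successors, and contains three further free clusters. Under these conditions, no precedence constraint may join $S$ to its complement.

We remove all these assumptions. For every instance with $m\ge3$, our contribution is as follows:

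(i) we find the dimension of the PCGTS polytope and, for $m\ge4$, list equations defining its affine hull (Theorem 1);

(ii) we compute the dimension of the face induced by any π- or σ-inequality (Theorem 2);

(iii) we determine exactly which of these inequalities induce facets (Theorem 3).

The results of Khachai et al. follow as special cases, apart from two boundary cases in which their statements need a correction (Remarks 1 and 2).

Section 2 states the problem and fixes notation. Section 3 presents the equations and inequalities under study. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 Problem statement

An instance has $n$ nodes, partitioned into $m\ge3$ nonempty clusters. The cluster $C_1$ is the depot, and the others form a poset $(\mathcal P,<)$. We denote clusters by lowercase letters, write $C_v$ for the node set of $v$, and put $d_v=|C_v|-1$. A tour starts at a depot node, visits one node of every other cluster in an order compatible with $<$, and returns to its starting node.

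Let $\hat{\mathcal P}$ be $\mathcal P$ with a new least element $s$ and a new greatest element $t$, both representing the depot. Write $a\parallel b$ if $a$ and $b$ are incomparable. Let $A$ be the set of pairs $(a,b)$ in $\hat{\mathcal P}$ such that $a\parallel b$ or $b$ covers $a$. After the preprocessing of Balas et al. (1995), the arc set of the instance is $E=\bigcup_{(a,b)\in A}C_a\times C_b$.

The PCGTS polytope $P^=$ is the convex hull of the vectors $[x,z]$, where $x$ marks the arcs of a tour and $z$ marks its nodes. It satisfies the degree equations

$$z(C_v)=1,\qquad x(\delta^+(i))=x(\delta^-(i))=z_i \tag{1}$$

for all clusters $v$ and nodes $i$.

### 2.1 Preliminaries

A *route* is a linear extension of $\hat{\mathcal P}$. The arcs of $A$ are exactly the pairs that are consecutive in some route. A route has an incidence vector $u\in\{0,1\}^A$, and for a tour following this route, $u_{ab}=x(C_a,C_b)$. The convex hull $Q$ of these vectors is the PCATS polytope of $\mathcal P$.

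A *weight* is a vector $c\in\mathbb R^A$, and $c\cdot u$ is the *cost* of the route. A weight is *separable* if $c(a,b)=\alpha_a+\beta_b$ for some $\alpha,\beta$. A separable weight gives all routes the same cost.

We write ${\downarrow}Y$ and ${\uparrow}Y$ for the downward and upward closures of $Y$ in $\hat{\mathcal P}$, including $Y$ itself. An *ideal* is a downward closed set. Any nonempty proper ideal can be listed first in a route, ending with any of its maximal elements and followed by any minimal element of its complement.

An element of a poset $X$ is *fixed* in $X$ if it is comparable with all other elements. Let $\varphi(X)$ be the number of fixed elements. We call $r\in\mathcal P$ a *leaf of* $v\in\mathcal P$ if $v$ is the only cluster incomparable with $r$, and we let $\ell(v)$ be the number of leaves of $v$. For the depot, put $\ell=1$ if $\mathcal P$ consists of two incomparable clusters, and $\ell=0$ otherwise.

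Let $\delta(v)$ be the set of arcs of $A$ incident with $v$. For the depot, these are the arcs entering $t$ or leaving $s$. For a nonempty set $\mathcal L$ of routes, the *transition graph* $T_v(\mathcal L)$ has vertex set $\delta(v)$. It joins an entering arc to a leaving arc if some route of $\mathcal L$ uses both. This is a cluster-level version of the compatibility graphs of Fischetti et al. and Khachai et al.

Let $\kappa_v(\mathcal L)$ be the number of its components, isolated vertices included. A weight supported on $\delta(v)$ has zero cost on $\mathcal L$ exactly when it takes opposite values at the two ends of every edge. Such weights therefore form a space of dimension $\kappa_v(\mathcal L)$. When $\mathcal L$ consists of all routes, we write $\kappa_v$.

**Lemma 1.** *Let $X$ be a finite poset.*

*(a) Suppose that $J$ and $J+r$ are ideals and $r$ is not fixed. Then $J$ and $J+r$ share a maximal element, or their complements share a minimal element.*

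*(b) Let $\varnothing\ne J_0\subseteq J_1\ne X$ be ideals. For every ideal $J$ between them, join the left copy of each $p\in\max J$ to the right copy of each $q\in\min(X\setminus J)$. In the resulting bipartite graph, two ideals contribute to the same component if and only if they contain the same fixed elements. Hence the number of components is one plus the number of fixed elements in $J_1\setminus J_0$.*

*Proof.* (a) Take $y\parallel r$. If $y\in J$, then an element $y'\ge y$ of $\max J$ is not below $r$, so it stays maximal in $J+r$. If $y\notin J$, then an element $y'\le y$ of $\min(X\setminus J)$ differs from $r$, so it stays minimal.

(b) Two ideals with the same fixed elements are obtained from their intersection by adding non-fixed elements one at a time, so (a) connects them. Conversely, for a fixed $r$ and $p,q$ as above,

$$r\notin J\iff p<r\iff q\le r. \tag{2}$$

Thus each vertex determines which fixed elements lie in $J$. The count follows because the fixed elements form a chain. ∎

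## 3 Valid inequalities

### 3.1 Leaf equations

**Proposition 1.** *If $r$ is a leaf of $v\in\mathcal P$ and $i\in C_v$, then $P^=$ satisfies*

$$\sum_{(p,v)\in A:\ p<r}x(C_p,i)=\sum_{(v,q)\in A:\ q\le r}x(i,C_q). \tag{3}$$

*Proof.* Every cluster other than $v$ is comparable with $r$. Hence both sides equal 1 if the tour visits $i$ before the cluster $r$, and 0 otherwise. ∎

### 3.2 Predecessor and successor inequalities

For $\varnothing\ne S\subseteq\mathcal P$, let $\pi(S)$ and $\sigma(S)$ be the sets of strict predecessors and strict successors in $\mathcal P$ of members of $S$. Put

$$I=S\cup\pi(S),\quad M=\max I=S\setminus\pi(S),\quad B=\pi(S)\cup\{s\},\quad F=\mathcal P\setminus I,$$

and let $I^s=I+s=B\cup M$ and $F^t=F+t$. The π-inequality of Balas et al. (1995), extended to clusters by Khachai et al. (2022), is

$$u(M,F^t)\ge1. \tag{4}$$

In every route, the arc leaving the last element of $I$ goes from $M$ to $F^t$. So (4) is valid, and a route is *tight* exactly when no other element of $M$ is immediately followed by an element of $F$.

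Let $F^*$ be the set of elements of $F$ that are incomparable with some element of $M$. This is an ideal of $F$. Call $S$ *proper* if $|M|\ge2$ and $F^*\ne\varnothing$.

**Proposition 2.** *Inequality (4) holds with equality on all routes if and only if $S$ is not proper.*

*Proof.* If $|M|=1$, every route is tight. If $F^*=\varnothing$, every route lists $I$ before $F$ and is tight. If $S$ is proper, take $f\in\min F^*$ and $a\in M$ with $a\parallel f$. List $I^s-a$ ending in another element of $M$, then $f$, then $a$. The resulting route is not tight. ∎

Reversing the order and all arcs is a linear isomorphism of polytopes that turns σ-inequalities into π-inequalities. Each result below therefore holds for σ-inequalities after this reversal, and we discuss only (4).

## 4 Facets of the PCGTS polytope

### 4.1 Dimension of the PCGTS polytope

**Theorem 1.** *For every instance with $m\ge3$,*

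$$\dim P^==|E|-n-m+1+\varphi(\mathcal P)-\sum_v d_v\,\ell(v), \tag{5}$$

*where the sum runs over all $m$ clusters. If $m\ge4$, equations (1) and (3) define the affine hull of $P^=$.*

**Remark 1.** If $m\ge4$ and there is a singleton free cluster, the last two terms of (5) vanish, and we obtain Theorem 1 of Khachai et al. For $m=3$, the last term is needed even when such a cluster exists. In general the correction can be large: for a free cluster $v$ beside a chain of $k\ge2$ clusters, it equals $-kd_v$.

The proof uses three lemmas.

**Lemma 2.** *We have $\kappa_v=1+\ell(v)$ for every cluster $v$. For $v\in\mathcal P$, every weight supported on $\delta(v)$ that has zero cost on all routes is separable.*

*Proof.* For $v\in\mathcal P$, the transition graph is the graph of Lemma 1(b) with $X=\hat{\mathcal P}-v$, $J_0={\downarrow}v-v$ and $J_1=\hat{\mathcal P}\setminus{\uparrow}v$. The fixed elements of $X$ in $J_1\setminus J_0$ are the leaves of $v$. This gives $\kappa_v$.

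By (2), the zero-cost weights on $\delta(v)$ are spanned by the following weights:

- $w_v$, equal to $1$ on the arcs entering $v$ and to $-1$ on the arcs leaving $v$;
- for each leaf $r$, the weight $w_{v,r}$, equal to $1$ on $(p,v)$ for $p<r$, to $-1$ on $(v,q)$ for $q\le r$, and to zero elsewhere.

Clearly $w_v$ is separable. For $w_{v,r}$, put $\alpha_p=1$ for $p<r$ and $\beta_q=-1$ for $q\le r$, with all other values zero. On an arc $(p,q)$ not incident with $v$, we have $p<r$ if and only if $q\le r$. Hence $\alpha_p+\beta_q=w_{v,r}(p,q)$ on all arcs.

For the depot, $(p,t)$ and $(s,q)$ are adjacent if and only if $p\ne q$. If one side of this graph is a single vertex, the graph is a star, since $|\mathcal P|\ge2$. Otherwise it is a complete bipartite graph with both sides of size at least two, minus a matching. Such a graph is disconnected only if it is $K_{2,2}$ minus a perfect matching. This happens exactly when $\mathcal P$ consists of two incomparable clusters, and then there are two components. ∎

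**Lemma 3.** *For every nonempty poset $\mathcal P$, a weight has constant cost on routes if and only if it is separable. The separable weights form a space of dimension $2m-1-\varphi(\mathcal P)$, where $m=|\mathcal P|+1$.*

*Proof.* Regard $A$ as the edge set of a bipartite graph on $2m$ vertices. By Lemma 1(b) with $X=\hat{\mathcal P}$, $J_0=\{s\}$ and $J_1=\hat{\mathcal P}-t$, this graph has $1+\varphi(\mathcal P)$ components. That number is the dimension of the kernel of $(\alpha,\beta)\mapsto c$, which proves the second statement.

We prove the first by induction on $|\mathcal P|$. The case $|\mathcal P|=1$ is trivial. Let $c$ have constant cost, and take $v\in\max\mathcal P$.

The routes ending in $v,t$ correspond to the routes of $\mathcal P-v$, with $v$ serving as the final element. By induction, we can subtract a separable weight so that $c$ vanishes on all their arcs. The arc $(v,t)$ is taken care of by the choice of $\beta_t$. Now every route has cost zero, and $c$ vanishes on every arc incident with neither $v$ nor $t$.

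Let $e,e'$ be distinct maximal elements of $\mathcal P$ other than $v$. Since $c(e',v)=0$, a route ending in $e',v,e,t$ gives $c(v,e)=-c(e,t)$. Likewise $c(v,e')=-c(e',t)$. Comparing two routes that differ only in their endings $v,e,e',t$ and $v,e',e,t$, we get

$$c(v,e)+c(e',t)=c(v,e')+c(e,t).$$

It follows that $c(e,t)=c(e',t)$.

Thus all arcs $(e,t)$ with $e\ne v$, if there are any, have a common weight $\gamma$. Subtract the separable weight with $\beta_t=\gamma$, $\alpha_v=-\gamma$ and all other values zero. The remaining weight is supported on $\delta(v)$ and has zero cost. It is separable by Lemma 2. ∎

For a nonempty set $\mathcal L$ of routes, let $Q(\mathcal L)$ be the convex hull of these routes and $P^=(\mathcal L)$ the convex hull of the tours following them. Let $U(\mathcal L)$ be the set of arcs of $A$ that no route of $\mathcal L$ uses. The next lemma is an exact counterpart of the lifting bound of Fischetti et al. Its proof is the monomial argument familiar from quadratic 0/1 polytopes.

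**Lemma 4.**

$$\dim P^=(\mathcal L)=\dim Q(\mathcal L)+\sum_v d_v\big(|\delta(v)|-\kappa_v(\mathcal L)\big)+\sum_{(a,b)\in A\setminus U(\mathcal L)}d_ad_b .$$

*Proof.* Regard the coordinates as functions on $\mathcal L\times\prod_vC_v$. For $i\in C_a$ and $j\in C_b$, we have $x_{ij}=u_{ab}z_iz_j$. By (1), the span of the $x_{ij}$ contains the constants and all $z_i$. Its dimension is therefore $\dim P^=(\mathcal L)+1$.

Choose a reference node in each cluster and eliminate its variable using $z(C_v)=1$. The span is then generated by the functions

$$u_{ab},\qquad u_{ab}z_i,\qquad u_{ab}z_j,\qquad u_{ab}z_iz_j,$$

where $(a,b)\in A$, and $i\in C_a$, $j\in C_b$ are non-reference nodes. Monomials in non-reference variables from distinct clusters are linearly independent on $\prod_vC_v$. So the span is a direct sum with one summand for each monomial.

- The monomial $1$ contributes $\dim Q(\mathcal L)+1$.
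- A monomial $z_i$ with $i\in C_v$ contributes the rank of $\{u_e:e\in\delta(v)\}$ on $\mathcal L$, which is $|\delta(v)|-\kappa_v(\mathcal L)$.
- A monomial $z_iz_j$ contributes the number of used arcs between the two clusters. Indeed, as $m\ge3$, no route uses two opposite arcs.

Adding the contributions proves the lemma. ∎

*Proof of Theorem 1.* Lemma 3 gives $\dim Q=|A|-2m+1+\varphi(\mathcal P)$. Also,

$$|E|=|A|+\sum_vd_v|\delta(v)|+\sum_{(a,b)\in A}d_ad_b,\qquad \sum_vd_v=n-m.$$

Now Lemmas 2 and 4 give (5).

The generators in the proof of Lemma 4 are obtained from $x$ by an invertible linear change of coordinates, and (1) expresses $z$ through $x$. By the direct sum decomposition, every affine relation among the generators splits into a relation among the $u_e$ and relations $\sum_{e\in\delta(v)}c_eu_ez_i=0$. The first follows from (1) by Lemma 3. For $m\ge4$, the others follow from (1) and (3) by the proof of Lemma 2. ∎

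We record one more consequence of Lemma 4. With codimensions taken in $P^=$ and $Q$ respectively,

$$\operatorname{codim}P^=(\mathcal L)=\operatorname{codim}Q(\mathcal L)+\sum_vd_v\big(\kappa_v(\mathcal L)-\kappa_v\big)+\sum_{(a,b)\in U(\mathcal L)}d_ad_b. \tag{6}$$

Every term on the right is nonnegative.

### 4.2 Facet-inducing inequalities

From now on $S$ is proper, and $\mathcal L$ is the set of routes tight for (4). For $D\subseteq F$, put

$$M(D)=M\setminus{\downarrow}D,\qquad R(D)=\{p\in B:\text{ there are no }a\in M,\ b\in D\text{ with }p<a<b\}.$$

The set $R(D)$ is upward closed in $B$, and it shrinks as $D$ grows. We abbreviate $M(\{b\})$ and $R(\{b\})$ to $M(b)$ and $R(b)$, and we write $F_{<b}=\{b'\in F:b'<b\}$. The answer is expressed through three objects.

**Blocked arcs.** Let $q\in I$. An arc $(b,q)$ with $b\in F$ is *blocked* if $R(b)\subseteq{\uparrow}q$. An arc $(q,b)$ with $b\in F^t$ is *blocked* if $R(F_{<b})\subseteq{\uparrow}q$. Let $U$ be the set of blocked arcs.

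**The graph $H$.** Let $H^\circ$ be the graph whose vertices are the elements of $B$ that have an arc to $F$. Two vertices $p,p'$ are adjacent if, for some $f\in\min F$ and $q\in I$, each of the triples $p,f,q$ and $p',f,q$ is consecutive in some route. Let $H$ be the subgraph induced by the vertices that are not strictly below a fixed element of $I$. Let $h$ be its number of components, with $h=0$ if $H$ is empty.

**Late and exceptional clusters.** Let $r\in F^*$ be fixed in $F$. Call $r$ *late* if $R(r)=\varnothing$. Call $r$ *exceptional* if all of the following hold:

- $R(r)\ne\varnothing$;
- $M(r)$ has exactly two elements, and both lie above every element of $R(r)$;
- $B\subseteq{\downarrow}r$ or $|R(r)|=1$.

Let $\lambda$ and $\varepsilon$ be the numbers of late and exceptional clusters.

A triple is consecutive in some route exactly when its order is compatible with $<$ and no fourth element lies between two of its members. So all these objects can be computed in polynomial time.

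**Theorem 2.** *Let $m\ge3$ and let $S$ be proper. The face of $Q$ induced by (4) has codimension*

$$|U|+h+\varepsilon-\lambda. \tag{7}$$

*The codimension of the corresponding face of $P^=$ is given by (6), with $U(\mathcal L)=U$.*

**Theorem 3.** *Let $m\ge3$. Inequality (4) induces a facet of $P^=$ if and only if $S$ is proper and one of the following two conditions holds.*

*(A) No arc is blocked, $H$ is connected, no cluster is exceptional, and the following clusters are singletons:*

1. *the cluster $v$, if $F^*=\{v\}$;*
2. *every $v\in M$ such that $I-v$ has a greatest element;*
3. *the depot, if $\mathcal P$ is an antichain and $|F|=1$.*

*(B) There is exactly one incomparable pair $a\in I$, $f\in F$, and $R(f)=\varnothing$. The set $N=\{b\in F^t:F_{<b}=\{f\}\}$ has one element if $f$ is the least element of $F$, and is empty otherwise. Finally, the following clusters are singletons:*

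1. *$a$, $f$ and the element of $N$, if any;*
2. *every $v$ such that the clusters incomparable with $a$ are exactly $f$ and $v$, or the clusters incomparable with $f$ are exactly $a$ and $v$.*

*In case (B), the facet is the one defined by the nonnegativity of the single arc from $C_f$ to $C_a$.*

We first describe the tight routes. Let $D$ be an ideal of $F$. A *slot* for $D$ is an ideal $J$ of $I^s$ that contains $I^s\cap{\downarrow}D$ and has a maximal element in $B$. Necessarily $J\ne I^s$. A *gap* for $D$ is a pair $(p,q)$ with $p\in B\cap\max J$ and $q\in\min(I^s\setminus J)$ for some slot $J$.

For nonempty $D$, a *simple route* lists in turn

$$J\ \text{(ending in }B\text{)},\qquad D,\qquad I^s\setminus J,\qquad F^t\setminus D.$$

Simple routes are tight. For $p\in B$, $f\in\min F$ and $q\in I$, the triple $p,f,q$ is consecutive in some route exactly when $(p,q)$ is a gap for $\{f\}$.

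**Lemma 5.** *Let $D$ be an ideal of $F$.*

*(a) Every $p\in B$ that is maximal in a slot for $D$ belongs to $R(D)$. If $R(D)\neq\varnothing$, then $J_D=I^s\setminus M(D)$ is a slot, and $B\cap\max J_D=\max R(D)$.*

*(b) For $q\in I\setminus{\downarrow}D$, a gap $(p,q)$ exists if and only if $R(D)\not\subseteq{\uparrow}q$. Its slot can then be chosen disjoint from $M(D)$.*

*(c) Suppose a tight route lists $D\ne\varnothing$ before some $q\in I$. Then the elements of $I^s$ preceding the last element of $D$ form a slot, and $R(D)\not\subseteq{\uparrow}q$.*

*(d) $U(\mathcal L)=U$.*

*(e) If $r$ is exceptional, then $I^s\setminus M(r)$ is the only slot for $F\cap{\downarrow}r$. If a tight route lists $r$ before some element of $I$, then the elements of $I$ after $r$ are exactly the two elements of $M(r)$, and they are consecutive.*

*Proof.* (a) A slot contains $M\cap{\downarrow}D$, so its maximal elements in $B$ are below no member of this set. The second claim follows from the definitions.

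(b) Necessity follows from (a), since $p$ lies in an ideal that avoids $q$. Conversely, take $p_0\in R(D)\setminus{\uparrow}q$ and put

$$J=(I^s\cap{\downarrow}D)\cup({\downarrow}q-q)\cup{\downarrow}p_0.$$

Then $q\in\min(I^s\setminus J)$ and $J\cap M=M\cap{\downarrow}D$. A maximal element $p\ge p_0$ of $J$ cannot belong to $M$, because $p_0\in R(D)$. So $(p,q)$ is a gap.

(c) Let $p$ be the last of the elements in question. It is immediately followed by an element of $F$, and it precedes $q$. Tightness forces $p\in B$, and (a) gives $p\in R(D)\setminus{\uparrow}q$.

(d) By (c), no tight route uses a blocked arc. Arcs inside $I^s$ or inside $F^t$ are used by routes that list $I$ before $F$, and these routes are tight. An unblocked arc $(b,q)$ from $F$ to $I$ is used by a simple route with $D=F\cap{\downarrow}b$, by (b).

It remains to consider an unblocked arc $(q,b)$ from $I^s$ to $F^t$. Put $D=F_{<b}$. Then $q\notin{\downarrow}D$, because $(q,b)$ is an arc. If $D\neq\varnothing$, part (b) gives a slot $J$ for $D$ with $q\notin J$. If $D=\varnothing$, put $J=\varnothing$.

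If $q\in M$, list $J$, $D$, $I^s\setminus J$ and $F^t\setminus D$, with the third part ending in $q$ and the fourth starting with $b$. If $q\in B$, then $b\in F$, and $q$ is maximal in $J'=J\cup{\downarrow}q\cup(I^s\cap{\downarrow}b)$. In this case list

$$J,\quad D,\quad J'\setminus J\ \text{(ending in }q\text{)},\quad b,\quad I^s\setminus J',\quad F^t\setminus(D+b). \tag{8}$$

In both cases, a nonempty $J$ is listed so as to end in $B$. The resulting route is tight and uses $(q,b)$.

(e) Let $J$ be a slot and $p\in B\cap\max J$. Since $p\in R(r)$, both elements of $M(r)$ lie above $p$, and hence outside $J$. Suppose that some $q\in B$ is outside $J$. Then $q\notin{\downarrow}r$, so $q\in R(r)$, and $q\ne p$. This contradicts the last condition in the definition of an exceptional cluster. The claim about routes now follows from (c) and tightness. ∎

Let $I\oplus F$ be the order obtained from $\mathcal P$ by placing all of $I$ below all of $F$. Its routes are tight. Its arc set $A_0\subseteq A\setminus U$ consists of the arcs inside $I^s$, the arcs inside $F^t$, and $M\times\min F$.

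Let $W_0$ be the space of weights on $A\setminus U$ that vanish on $A_0$ and have zero cost on $\mathcal L$. Let $r_1<\dots<r_k$ be the fixed elements of $F$ with $R(r_i)\ne\varnothing$. Let $h^\circ$ be the number of components of $H^\circ$.

**Lemma 6.** $\dim W_0=h^\circ+k+\varepsilon$.

*Proof.* Call an ideal $D$ of $F$ *admissible* if $R(D)\ne\varnothing$. Every fixed element of $F$ in an admissible ideal is one of the $r_i$, and we call their number the *level* of $D$. Put $D_0=\varnothing$ and $D_i=F\cap{\downarrow}r_i$.

We construct an isomorphism $c\mapsto(\tau,\nu_1,\dots,\nu_k)$ from $W_0$ onto the following space. The function $\tau$ is defined on the vertices of $H^\circ$ and is constant on each component. The function $\nu_i$ is defined on $M(r_i)$ and is constant unless $r_i$ is exceptional. This space has dimension $h^\circ+k+\varepsilon$. We also put $\nu_0=0$.

**Step 1: the basic equation.** Let $c\in W_0$, let $D$ be admissible, and let $a\in M(D)$. If $D\ne\varnothing$, compare simple routes with slot $J_D$ whose third part ends in $a$ and which differ only in the fourth part. They show that $c(a,b)$ is the same for all $b\in\min(F^t\setminus D)$. Denote this value by $\nu(D,a)$. For $D=\varnothing$ these arcs lie in $A_0$, so $\nu(\varnothing,a)=0$.

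Consider a simple route in which $J$ ends in $p$, the part $D$ runs from $f$ to $b$, and the part $I^s\setminus J$ runs from $q$ to $a$. Its cost is

$$c(p,f)+c(b,q)+\nu(D,a)=0. \tag{9}$$

**Step 2: definition of $\tau$.** If $p\in B$ has an arc to $b\in F$, then it has an arc to every $f\in\min F$ with $f\le b$. Suppose that $p$ has arcs to distinct $f,f'\in\min F$. Then $p$ is maximal in

$$J={\downarrow}p\cup(I^s\cap{\downarrow}\{f,f'\}),$$

which is a slot for $\{f\}$, $\{f'\}$ and $\{f,f'\}$. Fix a listing of $I^s\setminus J$, say from $q$ to $a$.

We have $\nu(\{f\},a)=c(a,f')=0$, so (9) gives $c(f,q)=-c(p,f)$. Likewise $c(f',q)=-c(p,f')$. The two orders of $\{f,f'\}$ then give

$$\pm\big(c(p,f)-c(p,f')\big)+\nu(\{f,f'\},a)=0.$$

Hence $c(p,f)=c(p,f')$. Let $\tau(p)$ be the common weight of the arcs from $p$ to $\min F$. Equation (9) becomes

$$\tau(p)+c(b,q)+\nu(D,a)=0\qquad\text{for every }b\in\max D. \tag{10}$$

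**Step 3: $\nu$ depends on $D$ only through its level.** Let $D$ and $D+r$ be admissible, with $r$ not fixed in $F$, and let $a\in M(D+r)$. Apply Lemma 1(a) in $F$. If the complements of the two ideals share a minimal element, then $\nu(D,a)=\nu(D+r,a)$ by definition. If the ideals share a maximal element $b$, the same equality follows by applying (10) to both, with the slot $J_{D+r}$ and the same $p,q,a,b$.

An admissible ideal of level $i$ is obtained from $D_i$ by adding non-fixed elements. Hence $\nu(D,a)=\nu_i(a)$, where $\nu_i=\nu(D_i,\cdot)$.

**Step 4: $\nu_i$ is constant if $r_i$ is not exceptional.** Let $a,a'\in M(r_i)$ be distinct. By (10), it suffices to find two simple routes for $D_i$ with the same gap $(p,q)$, in which the last elements of $I$ are $a$ and $a'$. Since $r_i$ is not exceptional, one of three cases occurs.

- *$|M(r_i)|\ge3$.* Use the slot $J_{D_i}$, and let $q$ be a third element of $M(r_i)$.
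- *$M(r_i)=\{a,a'\}$, and some $p\in R(r_i)$ is not below $a'$, say.* We may take $p$ maximal in $R(r_i)$. The slots $J_{D_i}$ and $J_{D_i}+a'$ both give the gap $(p,a)$. The last element of $I$ is $a'$ for the first slot and $a$ for the second.
- *$B\not\subseteq{\downarrow}r_i$ and $|R(r_i)|\ge2$.* Take $q\in\max B$ outside ${\downarrow}r_i$. Then $R(r_i)\not\subseteq{\uparrow}q$. Lemma 5(b) gives a gap $(p,q)$ whose slot avoids $a$ and $a'$, and either of them can be listed last.

**Step 5: $\tau$ is constant on components.** Let $(p,q)$ and $(p',q)$ be gaps for $\{f\}$, where $f\in\min F$. If $f$ is not exceptional, then $\nu(\{f\},\cdot)$ is constant, and (10) gives $\tau(p)=\tau(p')$. If $f$ is exceptional, both gaps come from the same slot by Lemma 5(e). We can then use the same $a$ in (10), with the same conclusion.

**Step 6: injectivity.** Suppose that $\tau$ and all $\nu_i$ vanish. An unblocked arc $(a,b)$ from $M$ to $F^t$ has weight $\nu(F_{<b},a)=0$. An unblocked arc $(b,q)$ from $F$ to $I$ has weight zero by (10) with $D=F\cap{\downarrow}b$. For an unblocked arc $(q,b)$ from $B$ to $F$, consider the route (8). Each of its other arcs lies in $A_0$, goes from $B$ to $\min F$, or is of one of the two kinds just treated. Hence $c(q,b)=0$ as well.

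**Step 7: surjectivity.** Let $\tau,\nu_1,\dots,\nu_k$ be given. For $b\in F^t$, let $i(b)$ and $j(b)$ count the indices $i$ with $r_i<b$ and with $r_i\le b$, respectively. Put $c=0$ on $A_0$. On the other unblocked arcs, define

$$\begin{aligned}
c(a,b)&=\nu_{i(b)}(a) &&(a\in M,\ b\in F^t),\\
c(p,b)&=\tau(p)+\nu_{i(b)} &&(p\in B,\ b\in F),\\
c(b,q)&=-\tau(p)-\nu_{j(b)}(q^*) &&(b\in F,\ q\in I).
\end{aligned}$$

In the second line, $\nu_{i(b)}$ is a constant function. Indeed, the arc is used by a tight route, and by Lemma 5(e) no element of $B$ comes after an exceptional cluster in such a route.

In the third line, $(p,q)$ is any gap for $F\cap{\downarrow}b$. Any two choices of $p$ are adjacent in $H^\circ$, because these gaps are also gaps for $\{f\}$ when $f\in\min F$ and $f\le b$. So $\tau(p)$ is well defined. If $r_{j(b)}$ is exceptional, then $q\in M(r_{j(b)})$ by Lemma 5(e), and $q^*$ denotes the other element of this set. Otherwise $\nu_{j(b)}$ is constant, and its argument is irrelevant.

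Consider a tight route, and let $a$ be its last element of $I$. Split the elements of $F$ preceding $a$ into maximal consecutive runs. Let $l_\mu$ be the level of the union of the first $\mu$ runs, with $l_0=0$.

Suppose that run $\mu$ is entered by $(p,f)$ and left by $(b,q)$. Then $p\in B$, $i(f)=l_{\mu-1}$, $j(b)=l_\mu$, and $(p,q)$ is a gap for $F\cap{\downarrow}b$. If $r_{l_\mu}$ is exceptional, then $q^*=a$ by Lemma 5(e). So these two arcs together cost

$$\nu_{l_{\mu-1}}(a)-\nu_{l_\mu}(a).$$

The arc leaving $a$ costs $\nu_l(a)$, where $l$ is the level after the last run, or $l=0$ if there is no run. All other arcs lie in $A_0$. The total telescopes to $\nu_0=0$, so $c\in W_0$. By construction, $c$ is mapped to the given $\tau,\nu_1,\dots,\nu_k$. ∎

**Lemma 7.** *We have $h^\circ=h+\varphi_0$, where $\varphi_0$ is the number of elements fixed in $I$ but not in $\mathcal P$. Moreover, $H$ is a union of components of $H^\circ$.*

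*Proof.* Let $y_1<\dots<y_j$ be the fixed elements of $I$, and put $y_0=s$. They all lie in $B$, since $|M|\ge2$. Let $\Sigma_i$ be the set of vertices $p$ of $H^\circ$ with $y_{i-1}\le p<y_i$. These sets partition the vertices outside $H$. By (2), applied in $I^s$, no edge leaves any $\Sigma_i$.

If $y_i$ is fixed in $\mathcal P$, it lies below all of $F$, so $\Sigma_i$ is empty. Otherwise $y_i\parallel f$ for some $f\in\min F$. Then the maximal elements of $J_1={\downarrow}y_i-y_i$ have arcs to $f$, and so belong to $\Sigma_i$.

Now take any $p\in\Sigma_i$ and an arc $(p,f')$ with $f'\in\min F$. The element $f'$ is not above $y_i$. Hence $J_0={\downarrow}p\cup(I^s\cap{\downarrow}f')$ is contained in $J_1$, and $p\in\max J_0$. All ideals between $J_0$ and $J_1$ lie in $B$, so they are slots for $\{f'\}$. They also contain the same fixed elements of $I^s$. By Lemma 1(b), $p$ is connected to every element of $\max J_1$. Thus $\Sigma_i$ is a single component. ∎

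*Proof of Theorem 2.* Let $W$ be the space of weights on $A\setminus U$ with constant cost on $\mathcal L$. By Lemma 5(d),

$$\dim Q(\mathcal L)=|A|-|U|-\dim W.$$

By Lemma 3 for $I\oplus F$, restriction to $A_0$ maps $W$ into the separable weights on $A_0$. This map is onto, because every separable weight extends to $A\setminus U$. Its kernel is $W_0$. Therefore

$$\dim W=2m-1-\varphi(I)-\varphi(F)+h^\circ+k+\varepsilon .$$

The elements fixed in $F$ but not in $\mathcal P$ are $r_1,\dots,r_k$ and the late clusters. Hence

$$\varphi(I)+\varphi(F)-\varphi(\mathcal P)=\varphi_0+k+\lambda.$$

Using $\dim Q=|A|-2m+1+\varphi(\mathcal P)$ and Lemma 7, we obtain (7). The statement about $P^=$ is (6). ∎

To pass from facets of $Q$ to facets of $P^=$, we use a lemma that holds for any inequality in the variables $u$. Call a cluster $v$ *critical* for $g\cdot u\ge g_0$ if the slack $g\cdot u-g_0$ is, on routes, an affine function of the variables $u_e$ with $e\in\delta(v)$. By Lemma 3, this means that $g$ agrees with a separable weight outside $\delta(v)$.

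**Lemma 8.** *Let $g\cdot u\ge g_0$ be valid, with a nonempty set $\mathcal L'$ of tight routes. It induces a facet of $P^=$ if and only if it induces a facet of $Q$ and all its critical clusters are singletons. For a facet of $Q$, a cluster $v$ is critical if and only if $\kappa_v(\mathcal L')>\kappa_v$.*

*Proof.* The face of $Q$ is proper exactly when the face of $P^=$ is. By (6), a facet of $P^=$ can therefore arise only from a facet of $Q$. Assume that $Q(\mathcal L')$ is a facet.

We have $\kappa_v(\mathcal L')>\kappa_v$ exactly when some weight supported on $\delta(v)$ has zero cost on $\mathcal L'$ but not on all routes. The cost of such a weight is a nonzero multiple of the slack, so $v$ is critical. Conversely, if $v$ is critical, the slack itself is the cost of such a weight, since a constant term can be placed on the arcs entering $v$.

Finally, the indicator of an arc in $U(\mathcal L')$ shows that both ends of this arc are critical. So the two sums in (6) vanish exactly when all critical clusters are singletons. ∎

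*Proof of Theorem 3.* By Proposition 2, we may assume that $S$ is proper. By Theorem 2 and Lemma 8, we must decide when (7) equals 1 and then find the critical clusters.

We use the following observation. Let $f\in\min F$ and $p\in\max R(f)$. Then $p$ is maximal in $B$, and it has arcs to $f$ and to every element of $M$. In particular, $p$ is a vertex of $H$.

**Case 1: $U=\varnothing$.** Every $b\in F^*$ has an unblocked arc to $M$, so $R(b)\ne\varnothing$. Hence $\lambda=0$ and $h\ge1$. Thus (7) equals 1 exactly when $h=1$ and $\varepsilon=0$.

The clusters listed in (A) are critical:

1. By flow conservation, the slack of (4) is $u(F,I)-u(B,F)$, and only elements of $F^*$ are incident with these arcs. If $F^*=\{v\}$, the slack is $u(v,I)-u(B,v)$.
2. If $v\in M$ and $a'$ is the greatest element of $I-v$, then $M=\{v,a'\}$. The slack is $1-u(M,I)=1-u(v,I)-u_{a'v}$.
3. If $\mathcal P$ is an antichain and $F=\{f\}$, the slack is $1-u_{sf}-u_{ft}$.

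Conversely, let $v$ be critical. Then the indicator $g$ of the arcs from $M$ to $F^t$ has the form $\alpha_a+\beta_b$ outside $\delta(v)$. Take any $f\in\min F^*$, any $p\in\max R(f)$, and distinct $a,a'\in M$. On the arcs

$$(p,a),\quad(p,f),\quad(a',a),\quad(a',f) \tag{11}$$

the values of $g$ are $0,0,0,1$, which no separable weight can take. So $v$ is one of $p,f,a,a'$ for every such choice. We distinguish three possibilities.

*Suppose $v\in F$.* Then $v$ is the only minimal element of $F^*$. Assume $F^*\ne\{v\}$, and take $b\in\min(F^*-v)$, so that $F_{<b}=\{v\}$. Choose $a\in M(b)$ and $a'\in M-a$. Consider two routes:

- $I^s-a$ ending in $a'$, then $v,b,a$, then the rest;
- $I^s$ ending in $a'$, then $v,b$, then the rest.

They use the same arcs at $v$, but their slacks are 1 and 0. This is impossible for a critical cluster, so $F^*=\{v\}$.

*Suppose $v\in M$.* Take $a'\in M-v$, and assume that some $q\in I-v$ is incomparable with $a'$. A maximal element $y$ of ${\downarrow}\{q,a'\}\setminus\{q,a'\}$ lies in $B$ and has arcs to both $q$ and $a'$. The arcs from $y$ give $\beta_q=\beta_{a'}$, and the arcs from $p$ give $\beta_{a'}=\beta_f$. But the arcs $(a',f)$ and $(a',q)$ give $\beta_f=\beta_q+1$, a contradiction. So $a'$ is the greatest element of $I-v$.

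*Suppose $v\in\pi(S)$ or $v$ is the depot.* Choose $a\parallel f$. The arcs $(f,a)$ and $(a',a)$ give $\alpha_f=\alpha_{a'}$. The arcs $(a,f)$ and $(a',f)$ give $\alpha_a=\alpha_{a'}$. For $b\in\min(F^t-f)$, both $(f,b)$ and $(a,b)$ are arcs, with $g$-values 0 and 1. Since $\alpha_f=\alpha_a$, one of them lies in $\delta(v)$. So $v$ is the depot and $b=t$, which means that $F=\{f\}$.

Now (11) forces $p=s$. Since $p$ is maximal in $B$, we have $B=\{s\}$. Since $s\in R(f)$, the cluster $f$ is above no element of $M=I$. Thus $\mathcal P$ is an antichain.

This proves that, for $U=\varnothing$, the inequality induces a facet exactly under condition (A).

**Case 2: $U\ne\varnothing$.** Let $r$ be late, let $a\in M(r)$, and let $b\in F^t$ cover $r$. Since $r$ is fixed in $F$, we have $F_{<b}=F\cap{\downarrow}r$. So $(r,a)$ and $(a,b)$ are blocked arcs, and different late clusters give different arcs. Thus $U$ contains at least $\lambda$ arcs from $F$ to $I$ and at least $\lambda$ arcs from $I$ to $F^t$. In particular, $|U|-\lambda\ge1$.

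Suppose that (7) equals 1. Then $h=0$ and $|U|=\lambda+1$. By the observation above, $R(b)=\varnothing$ for all $b\in F$, so every arc from $F$ to $I$ is blocked. There is at most $|U|-\lambda=1$ such arc. Hence exactly one pair $a\in I$, $f\in F$ is incomparable, and $R(f)=\varnothing$.

Now assume these last two properties. Then $a\in M$, $f\in\min F$, and $R(b)=\varnothing$ for all $b\in F$. Consequently $h=\varepsilon=0$, and the tight routes are exactly the routes of $I\oplus F$. The blocked arcs are $(f,a)$ and the arcs $(a,b)$ with $b\in N$. Also, $\lambda=1$ if $f$ is the least element of $F$, and $\lambda=0$ otherwise. So (7) equals $1+|N|-\lambda$, which is 1 exactly under the condition on $N$ in (B).

When this condition holds, the ends of the blocked arcs are critical. For any other cluster $v$, the graph $T_v(\mathcal L)$ is the transition graph of the order $I\oplus F$. By Lemma 2, $\kappa_v(\mathcal L)>\kappa_v$ exactly when imposing $a<f$ turns $a$ or $f$ into a leaf of $v$. This gives the second list in (B). It does not include the depot, for which $\ell=0$ in both orders because $|\mathcal P|\ge3$.

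Finally, a route is not tight exactly when $f$ precedes $a$, and then $f$ and $a$ are consecutive. So the facet is defined by $u_{fa}\ge0$. ∎

The criterion becomes simple when no element of $M$ has a successor. This is the case, in particular, whenever $\sigma(S)\subseteq S$.

**Corollary 1.** *Let $m\ge3$, $M\subseteq\max\mathcal P$ and $F\ne\varnothing$. Inequality (4) induces a facet of $P^=$ if and only if $|M|\ge2$ and none of the following holds:*

*(i) $|M|=2$, and both elements of $M$, as well as some fixed element of $F$, lie above all of $\pi(S)$;*

*(ii) $F$ consists of one cluster, and this cluster is not a singleton;*

*(iii) $I-v$ has a greatest element for some non-singleton $v\in M$;*

*(iv) $\mathcal P$ is an antichain, $|F|=1$, and the depot is not a singleton.*

*In particular, it induces a facet whenever $|M|\ge3$ and $|F|\ge2$.*

*Proof.* Here $F^*=F$, so $S$ is proper exactly when $|M|\ge2$. We have $R(D)=B$ for all $D$. Since $s\in B$, no arc is blocked, and an exceptional cluster exists exactly in case (i).

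Let $p$ be a vertex of $H$ with an arc to $f\in\min F$. All ideals between ${\downarrow}p\cup(I^s\cap{\downarrow}f)$ and $B$ are slots for $\{f\}$, and they contain all fixed elements of $I$. By Lemma 1(b), $p$ is connected to every element of $\max B$. So $H$ is connected, and Theorem 3 applies. ∎

**Remark 2.** The hypotheses of Theorem 5 of Khachai et al. imply those of Corollary 1 and exclude (i)–(iii). They do not exclude (iv), and in that case their statement fails. Indeed, with $F=\{f\}$, inequality (4) is equivalent to

$$x(C_1,C_f)+x(C_f,C_1)\le1.$$

This is the sum over $i\in C_1$ of the valid inequalities $x(i,C_f)+x(C_f,i)\le z_i$, which induce different proper faces. The same applies to their Theorem 6.

**Example 1.** Let $\mathcal P$ be given by $a<c$, $b<c$, $b<d$, and take $S=\{a,d\}$. There is no free cluster, and $S$ contains neither its predecessor $b$ nor its successor $c$. Here $R(c)=\{b\}$, no arc is blocked, $H$ is a single vertex, and $\varepsilon=0$. So (4) induces a facet exactly when $C_a$ and $C_c$ are singletons.

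**Example 2.** Let $\mathcal P$ be given by $p<r<a'$, $p<f$, $a<f$, and take $S=\{a,a'\}$. No arc is blocked and no cluster is exceptional, but $H$ consists of the two isolated vertices $p$ and $r$. The polytope $Q$ has dimension 7, and the face has dimension 5. Thus the connectivity condition in (A) does not follow from the other conditions.

## 5 Conclusion

For every PCGTSP instance with at least three clusters, we have determined the dimension of the polytope and of the face induced by any π- or σ-inequality. We have also obtained a polynomial-time combinatorial test for such a face to be a facet. No free cluster is needed, and there is no restriction on the order or on the cluster sizes.

The $(\pi,\sigma)$-inequalities and the precedence cycle breaking inequalities are not treated here. Lemma 8 reduces the facet question for them to the PCATS polytope and one linear system for each non-singleton cluster.

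## References

N. Ascheuer. *Hamiltonian Path Problems in the On-line Optimization of Flexible Manufacturing Systems.* PhD thesis, TU Berlin, 1995. ZIB Technical Report TR 96-03.

E. Balas, M. Fischetti, and W. R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

C. Feremans, M. Labbé, A. N. Letchford, and J.-J. Salazar-González. Generalized network design polyhedra. *Networks*, 58(2), 2011.

M. Fischetti, J. J. Salazar González, and P. Toth. The symmetric generalized traveling salesman polytope. *Networks*, 26:113–123, 1995.

D. Khachai, O. Battaïa, M. Khachay, and R. Sadykov. An exact approach for the precedence constrained generalized traveling salesman problem. Preprint, 20 November 2022. Theorem numbers and Remarks 1 and 2 refer to this version.
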